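# Learning the Whole Spectrum of a Diffusion Generator: Minimax Rates and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the first $r$ eigenvalues of the generator of a reversible diffusion can be learned from $n$ equilibrium samples, when the diffusion coefficient is known and the drift is not. On the flat torus and the sphere we determine the minimax exponents jointly in $n$ and $r\le\infty$, for absolute, relative and resolvent errors, with no spectral gap assumption. For Langevin dynamics in a periodic box, all eigenvalues of the resolvent can be learned at rate $n^{-1/2}$ in dimension $d\le5$. For $d\ge7$ this is impossible at every Hölder smoothness. The upper bounds come from an undersmoothed plug-in estimator, and show that no closed manifold has a worse exponent than the sphere. The lower bounds hide the square of a random eigenfunction among many others with smaller weights.

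## 1 Introduction

The relaxation rates of a reversible diffusion are the eigenvalues $\lambda_i$ of $-L$, where $L$ is its infinitesimal generator. Kostic, Lounici, Halconruy, Devergne and Pontil [13] learn them from i.i.d. samples of the invariant measure, given the Dirichlet operator of the process. Because $L$ is unbounded, they fit a rank-$r$ kernel model to the resolvent $(\mu I-L)^{-1}$. They then bound

$$\frac{|\widehat\lambda_i-\lambda_i|}{|\mu+\lambda_i|\,|\mu+\widehat\lambda_i|},\qquad i\le r,\tag{1}$$

by a rank-reduction bias plus a statistical term. The exponent of that term does not involve the dimension, and in the best case it approaches the parametric value $1/2$. Its constant depends on $r$ through a singular value gap.

One could hope to strengthen such a bound by making it uniform in the rank, or by removing the denominators introduced by the resolvent. We determine how far each improvement can go.

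**Related work.** García Trillos, Li and Venkatraman [8] obtain the minimax rate $n^{-2/(d+4)}$ for one eigenpair, for $C^2$ densities and a loss that includes the $H^1$ error of the eigenfunction. The closest work is that of Chaubet and Divol [5]. For densities of smoothness $s$, they show that an isolated eigenvalue, or the mean of an isolated cluster, has minimax rate $n^{-1/2}+n^{-4s/(4s+d)}$. Their constants depend on a fixed bounded spectral window. Divol [6] bounds the relative fluctuation of graph Laplacian eigenvalues below $h^{-2}$ by $(nh^d)^{-1/2}$ under a gap condition, which is $\sqrt{r/n}$ at bandwidth $h=r^{-1/d}$. These results do not determine the optimal dependence on $r$ or the rate for the whole spectrum.

Our upper bound draws on undersmoothing [10], Weinstein's averaging along geodesics [20], and non-concentration of eigenfunctions [3, 17]. Our lower bound is inspired by spiked matrix models [16] and uses moment matching [14, 21]. That method is usually applied to product priors, whereas ours have long-range dependence. We handle this by following cumulants along Bayesian updates, in the spirit of stochastic localization [7] and its recent uses [1, 2]. Polynomial bounds of the kind in Step 1 of Appendix D appear in [15].

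**Contributions.** We provide: **1)** an upper bound for any number of eigenvalues and any smooth elliptic diffusion coefficient on a closed manifold; **2)** lower bounds with the same exponents on the torus and the sphere, for all $d\ge2$; **3)** the critical dimension for a parametric bound on (1) that is uniform in the rank, namely six on the torus and five on the sphere.

## 2 Background and the problem

**Generator and energy.** Let $\mathcal X$ be a smooth closed connected Riemannian manifold of dimension $d\ge2$. Densities, integrals and norms $\|\cdot\|_p$ refer to its normalized volume. A positive density $\pi$ defines the energy $\int|\nabla f|^2\pi$ and the generator

$$L_\pi=\Delta+\nabla\log\pi\cdot\nabla .$$

The inverse metric is the diffusion tensor. The partial knowledge setting of [13] therefore means that the metric is known and $\pi$ is not. We observe i.i.d. samples $x_1,\dots,x_n$ from $\pi$.

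**Spectral decomposition.** Let $0=\lambda_0(\pi)<\lambda_1(\pi)\le\cdots$ be the eigenvalues of $-L_\pi$, with multiplicity. Multiplication by $\sqrt\pi$ conjugates $-L_\pi$ to

$$-\Delta+q_\pi,\qquad q_\pi=\tfrac12\Delta\log\pi+\tfrac14|\nabla\log\pi|^2.\tag{2}$$

Hence $|\lambda_i(\pi)-\lambda_i(1)|\le\|q_\pi\|_\infty$, and $\lambda_i(1)\asymp i^{2/d}$ by Weyl's law.

**Example 1 (Periodic Langevin).** Constant diffusion in a periodic box corresponds to the torus $\mathbb T^d$. We scale it so that its Fourier modes are $e^{\mathrm i\xi\cdot x}$, $\xi\in\mathbb Z^d$.

**Example 2 (Rotational diffusion).** A unit vector diffusing in a potential corresponds to the round sphere $\mathbb S^d$.

In both examples the eigenvalues of $-\Delta$ are integers.

## 3 Minimax framework

Fix $\mu>0$. For $r\in\{1,2,\dots,\infty\}$ and $\kappa\in[0,2]$, we use the loss

$$\mathcal L_{r,\kappa}=\sup_{1\le i\le r}\frac{|\widehat\lambda_i-\lambda_i(\pi)|}{|\mu+\lambda_i(\pi)|^{\kappa/2}\,|\mu+\widehat\lambda_i|^{\kappa/2}}.$$

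The choices $\kappa=0,1,2$ give absolute error, relative error and the error (1).

Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $S_K=\chi(\sqrt{-\Delta}/K)$ and $j=\lfloor d/2\rfloor+1$. Eigenvalues respond to a perturbation through its averages against squared approximate eigenfunctions. This motivates the seminorm

$$\|u\|_{\mathcal Q}=\sup_{\lambda\ge0}\ \sup_{\phi\in\mathcal Q_\lambda}\Big|\int u\phi^2\Big|,\qquad \mathcal Q_\lambda=\{\phi\text{ real}:\|\phi\|_2\le1,\ \|(\Delta+\lambda)\phi\|_2\le1\}.$$

**Proposition 1.** *Let $\log\pi$ and $\log\pi'$ lie in a fixed ball of $C^{j+2}$, and put $u=\log(\pi'/\pi)$. Uniformly in $i\ge1$,*

$$|\lambda_i(\pi')-\lambda_i(\pi)|\lesssim\|\Delta u\|_{\mathcal Q}+\|\nabla u\|_\infty .\tag{3}$$

*For fixed $\eta\in(0,1)$, uniformly in $i,K$ with $1\le i^{1/d}\le K^{1-\eta}$,*

$$|\lambda_i(\pi')-\lambda_i(\pi)|\lesssim\|\Delta S_Ku\|_{\mathcal Q}+K\sum_{l\ge0}2^{-jl}\|S_{2^lK}u\|_\infty .\tag{4}$$

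For lower bounds, let $\mathbb H\subset L^2$ be an $N$-dimensional space of continuous mean-zero functions. A probability measure $\nu$ on $\mathbb H$ satisfies the Poincaré inequality $\mathrm{PI}(\omega)$ if $\operatorname{Var}_\nu F\le\omega\int\|\nabla F\|^2d\nu$ for all smooth $F:\mathbb H\to\mathbb R$.

**Proposition 2.** *Let $\nu,\nu'$ be priors on $\{\theta\in\mathbb H:\|\theta\|_\infty\le1/2\}$ with equal moments up to order $k\ge1$. Let $\mathbb P,\mathbb P'$ be the corresponding mixture laws of $n$ i.i.d. samples from $1+\theta$. Suppose $n\omega\le1$, and let $\mathcal G$ be the event that both posteriors satisfy $\mathrm{PI}(\omega)$ after $t$ samples, for every $0\le t<n$. Then*

$$\mathrm{TV}(\mathbb P,\mathbb P')\le\mathbb P(\mathcal G^c)+C_k\sqrt{N(n\omega)^{k+1}}.$$

## 4 Empirical estimation

We make one assumption, with Hölder norms normalized so that $\|1\|_{C^s}=1$.

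**(SM)** *Smoothness.* For fixed $s>d/2+4$ and $B>1$, the density belongs to
$$\mathcal P=\Big\{\pi:\int\pi=1,\ \pi\ge1/B,\ \|\pi\|_{C^s}\le B\Big\}.$$

The geometry enters through a single exponent $m$. Set

$$m=\begin{cases}d-2,&\mathcal X=\mathbb T^d,\\ d-1,&\text{otherwise},\end{cases}\qquad K_n=n^{1/(2s+m)},\qquad \widehat\pi=\frac1n\sum_{i=1}^nS_{K_n}(\cdot,x_i).\tag{5}$$

Our estimator is $\widehat\lambda_i=\lambda_i(\widehat\pi)$ if $\widehat\pi\ge1/(2B)$ and $\|\widehat\pi\|_{C^2}\le2B$. Otherwise it is $\widehat\lambda_i=\lambda_i(1)$. It does not depend on $r$, $\kappa$ or $\mu$. The cutoff $K_n$ is larger than the value $n^{1/(2s+d)}$ used for density estimation.

## 5 Spectral learning bounds

Write

$$K_{n,r}=r^{1/d}\wedge K_n,\qquad \gamma=2-2\kappa+\frac m2 .$$

Constants may depend on $\mathcal X,s,B,\mu,\kappa,\eta$, but never on $n$, $r$ or $\pi$.

**Theorem 1.** *On any $\mathcal X$, for every $\eta>0$, the estimator above satisfies, for all $n$ and $r$,*

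$$\sup_{\pi\in\mathcal P}\mathbb E_\pi\mathcal L_{r,\kappa}\le C\,n^{-1/2}K_{n,r}^{(\gamma+\eta)_+}.$$

**Theorem 2.** *Let $\mathcal X=\mathbb T^d$ or $\mathbb S^d$, and let $\eta>0$. There is $c>0$ such that, for all $n$ and $r$, every estimator satisfies*

$$\sup_{\pi\in\mathcal P}\mathbb P_\pi\Big\{\mathcal L_{r,\kappa}\ge c\,n^{-1/2}K_{n,r}^{(\gamma-\eta)_+}\Big\}\ge\frac13 .$$

*Proof sketch.* Sampling noise at frequency $K$ has size $\sqrt{K^d/n}$ in the uniform norm, but only about $\sqrt{K^m/n}$ in $\|\cdot\|_{\mathcal Q}$. With Proposition 1 this gives Theorem 1.

For Theorem 2, take an eigenspace of frequency of order $K$ and dimension $\gtrsim K^m$, and a random element $f$ of it. Adding $\epsilon f^2$ to the density moves an eigenvalue by order $\epsilon K^2$. Adding many independent copies moves the spectrum little more than adding one. We compare two weighted sums of such squares whose weights have the same first power sums, but only one of which contains a large weight. Their spectra differ. By Proposition 2, they cannot be distinguished when $\epsilon\le K^{-\eta}\sqrt{K^m/n}$. Full proofs are in Appendices C and E. $\square$

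Let $\mathcal M_n(r,\kappa)$ be the minimax expected loss over $\mathcal P$. For $r\le K_n^d$, the theorems give the following values of $\sqrt n\,\mathcal M_n(r,\kappa)$, up to factors $r^{o(1)}$.

| Error | $\mathbb T^d$ | $\mathbb S^d$ |
|---|---|---|
| absolute, $\kappa=0$ | $r^{1/2+1/d}$ | $r^{1/2+3/(2d)}$ |
| relative, $\kappa=1$ | $r^{1/2-1/d}$ | $r^{1/2-1/(2d)}$ |
| resolvent, $\kappa=2$ | $r^{(1/2-3/d)_+}$ | $r^{(1/2-5/(2d))_+}$ |

Beyond rank $K_n^d$, further eigenvalues do not change the exponent.

**Corollary 1.** *On $\mathbb T^d$ and $\mathbb S^d$,*

$$\mathcal M_n(\infty,\kappa)=n^{-\min\left\{\frac12,\ \frac{s-2+2\kappa}{2s+m}\right\}+o(1)}.$$

*In particular, on $\mathbb T^d$ the minimax value of (1) over the whole spectrum is of exact order $n^{-1/2}$ for $d\le5$. It is $n^{-1/2+o(1)}$ for $d=6$, and $n^{-(s+2)/(2s+d-2)+o(1)}$ for $d\ge7$.*

Thus the denominators in (1) can be removed for all eigenvalues at once, at the rate $n^{-(s-2)/(2s+m)+o(1)}$. With the denominators kept, the constant in any parametric bound on $\mathbb T^d$, $d\ge7$, must grow at least like $r^{1/2-3/d-o(1)}$.

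Additional smoothness cannot prevent this growth. For fixed $r$, the hard densities are trigonometric polynomials of fixed degree, within $O(n^{-1/2})$ of the uniform density. Nor does the growth come from matching eigenvalues by index, since the two families of spectra in Appendix E are separated as sets.

Finally, $\mathcal P$ falls within the hypotheses of [13]. Take as RKHS the Sobolev space $H^{j+1}$. It embeds in $C^1$, which gives their conditions (BK) and (SD). The resolvent is bounded on it by elliptic regularity, which gives (RC) with $\alpha=1$.

## 6 Conclusion

The cost of learning many eigenvalues of a generator depends on the geometry of the known diffusion coefficient, and parametric bounds uniform in the rank exist only in low dimension. Our upper and lower bounds differ by $K_{n,r}^{o(1)}$ when $\gamma\ge0$, so logarithmic behavior at the critical dimension is not determined. Sharp rates on other manifolds, and for $s\le d/2+4$, remain open.

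---

# Supplementary Material

## A Background

Put $w_K(x,y)=K^d(1+K\operatorname{dist}(x,y))^{-d-1}$. Elementary integration gives, for $1/2\le K\le K'$,

$$\int w_K(x,y)\,dx\lesssim1,\qquad\int w_K(y,z)w_{K'}(z,x)\,dz\lesssim w_K(x,y).\tag{6}$$

We use the following standard results.

**(F1)** *Kernel bounds* [9]. For every integer $l\ge0$, $|\nabla_y^lS_K(y,x)|\lesssim K^lw_K(x,y)$. Hence $S_K$ is uniformly bounded on $L^1$ and $L^\infty$, and $\|S_Ku\|_{C^t}\lesssim K^t\|u\|_\infty$.

**(F2)** *Approximation* (Littlewood–Paley theory, see [9]). For integers $l\ge0$ and real $t>l$,
$$\|(I-S_K)u\|_{C^l}\lesssim K^{l-t}\|u\|_{C^t},\qquad\|(I-S_K)u\|_1\lesssim K^{-l}\|u\|_{W^{l,1}}.$$

**(F3)** *Non-concentration.* If the frequencies of $f$, meaning the eigenvalues of $\sqrt{-\Delta}$ in its expansion, lie in $[a,a+1)$, then $\int_{B(x,\rho)}|f|^2\lesssim\rho\|f\|_2^2$. For $\rho\ge1/a$ this is proved in [17, Section 4]. For smaller $\rho$ it follows from $\|f\|_\infty^2\lesssim(1+a)^{d-1}\|f\|_2^2$ [17, (1.6)].

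**(F4)** *Geodesic averaging.* There is an integer $N_0$ such that, for smooth real $u$, $\lambda\ge1$ and $\phi\in\mathcal Q_\lambda$,

$$\Big|\int u\phi^2\Big|\lesssim\sup_\sigma\Big|\int_0^1u(\sigma(t))\,dt\Big|+\lambda^{-1/2}\|u\|_{C^{N_0}},$$

where $\sigma$ ranges over unit-speed geodesics.

To see this, put $\mathsf P=\sqrt{-\Delta}$. Then $\|(\mathsf P-\sqrt\lambda)\phi\|_2\le\lambda^{-1/2}$ and $\|\phi\|_{H^{-1/2}}^2\lesssim\lambda^{-1/2}$. The first bound lets us replace $u$ by $\int_0^1e^{\mathrm it\mathsf P}ue^{-\mathrm it\mathsf P}dt$. By Egorov's theorem, this is an operator of order zero whose principal symbol is the geodesic average. The sharp Gårding inequality and the second bound finish the argument. The constants in both theorems involve finitely many derivatives of $u$; see [18].

**(F5)** *Matrix Bernstein* [19, Theorem 6.1.1]. For independent centered Hermitian matrices $Y_i$ of size $N$ with $\|Y_i\|\le R$,
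$$\mathbb E\Big\|\sum Y_i\Big\|\lesssim\Big(\Big\|\sum\mathbb EY_i^2\Big\|\log2N\Big)^{1/2}+R\log2N .$$

**(F6)** *Jarník's bound* [11]. A strictly convex plane curve of length $R$ contains $O(1+R^{2/3})$ lattice points.

## B Spectral perturbation: proof of Proposition 1

Put $U_t=\log\pi+tu$, and let $q_t$ be the potential (2) associated with $e^{U_t}$. The $i$-th eigenvalue $\lambda=\lambda(t)$ of $-\Delta+q_t$ is Lipschitz in $t\in[0,1]$. By analytic perturbation theory [12, Chapter VII], for almost every $t$ there is a real unit eigenfunction $\phi$ with

$$2\dot\lambda=\int\phi^2(\Delta u+\nabla U_t\cdot\nabla u).$$

Since $(\Delta+\lambda)\phi=q_t\phi$, a fixed multiple of $\phi$ lies in $\mathcal Q_\lambda$. Integrating in $t$ proves (3).

For (4), integrate by parts:

$$2\dot\lambda=\int\phi^2\Delta S_Ku+\int uF,\qquad F=(I-S_K)\Delta(\phi^2)-\operatorname{div}(\phi^2\nabla U_t).$$

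We claim that

$$\|F\|_1\lesssim K,\qquad\|(I-S_{K'})F\|_1\lesssim K(K/K')^j\quad(K'\ge K/2).\tag{7}$$

Let $\Lambda=i^{1/d}$, so $\lambda\lesssim\Lambda^2$. As $q_t$ is bounded in $C^j$, elliptic regularity gives $\|\phi\|_{H^l}\lesssim\Lambda^l$ for $l\le j+2$. Let $\phi_0$ be the projection of $\phi$ onto $\{-\Delta\le2\lambda+\Lambda^2\}$, and let $\phi_1=\phi-\phi_0$. Then $\|\phi_0\|_{H^l}\lesssim\Lambda^l$ for every $l$. Inverting $\Delta+\lambda$ on the remaining frequencies gives $\|\phi_1\|_{H^l}\lesssim\Lambda^{l-2}$ for $0\le l\le j+2$. By the Leibniz rule, for $l\le j$,

$$\|\operatorname{div}(\phi^2\nabla U_t)\|_{W^{l,1}}\lesssim\Lambda^{l+1},\qquad\|\Delta(\phi^2-\phi_0^2)\|_{W^{l,1}}\lesssim\Lambda^l .$$

By (F1) and (F2), the contributions of these two functions to $F$ satisfy (7). For the remaining contribution, (F2) gives $\|(I-S_{K'})\Delta(\phi_0^2)\|_1\lesssim\Lambda^2(\Lambda/K')^l$ for every $l$. Since $\Lambda\le K^{1-\eta}$, this is $O((K/K')^j)$ when $l$ is large. This proves (7).

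Finally expand $u=S_Ku+\sum_{l\ge0}(S_{2^{l+1}K}-S_{2^lK})u$. The $l$-th summand is annihilated by $S_{2^{l-1}K}$, so in its pairing with $F$ we may replace $F$ by $(I-S_{2^{l-1}K})F$. Now (7) gives (4). $\square$

## C Upper bounds

### C.1 Reduction to a finite matrix

For a matrix-valued measure $\Phi$, write $\Phi(u)=\int u\,d\Phi$.

**Lemma 1.** *For $K\ge2$ and $\eta>0$, there is a measure $\Phi$ on $\mathcal X$, with values in positive semidefinite matrices of size $K^{O(1)}$, such that for all $x$ and all real $u\in C^1$,*

$$\|\Phi(\mathcal X)\|\le1,\qquad\|\Phi(B(x,1/K))\|\lesssim K^{m-d+\eta},\qquad\|u\|_{\mathcal Q}\lesssim\|\Phi(u)\|+K^{-2}\|u\|_{C^1}.$$

*Proof.* We construct $\Phi$ as a direct sum of blocks. A finite-dimensional subspace $F\subset L^2$ with projector $\Pi_F$ defines the block $\Phi_F(u)=\Pi_Fu\Pi_F$, where $u$ acts by multiplication.

Put $v=S_{K^2}u$. Both $\|\cdot\|_{\mathcal Q}$ and $\|\Phi(\cdot)\|$ are dominated by the uniform norm. By (F2), the last assertion therefore reduces to
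$$\|v\|_{\mathcal Q}\lesssim\|\Phi(v)\|+K^{-2}\|u\|_\infty .$$

For integers $a\ge0$, let $\Pi_a$ project onto the eigenspace $\{-\Delta=a\}$ on the torus, and onto frequencies in $[a,a+1)$ otherwise. Let $\phi\in\mathcal Q_\lambda$, and let $a_0$ index the spectral set nearest to $\lambda$. For $|a-a_0|\ge2$ we have $\|\Pi_a\phi\|_2\lesssim\|\Pi_a(\Delta+\lambda)\phi\|_2/|a-a_0|$. Cauchy–Schwarz then gives

$$\sum_a\|\Pi_a\phi\|_2\lesssim1.\tag{8}$$

*General manifold.* Let $T=K^{2N_0+2}$. For $\lambda\ge T^2$, the error term in (F4), applied to $v$, is $O(K^{-2}\|u\|_\infty)$. At the same cost we may restrict to geodesics starting from a $K^{-4}$-net of the unit tangent bundle. For each of them, include its arc-length measure as a $1\times1$ block. Such a block gives mass $O(1/K)$ to balls of radius $1/K$.

For $\lambda<T^2$, the part of $\phi$ with $a>2T$ has norm at most $T^{-2}$. Include the blocks $\Phi_F$ with $F=\operatorname{Im}\Pi_a+\operatorname{Im}\Pi_b$ and $a,b\le2T$. They control the rest of $\int v\phi^2$ by (8), and they satisfy the ball bound by (F3).

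*Torus.* By (8), it suffices to bound $\|\Pi_av\Pi_b\|$ for all $a,b$. Partition $\mathbb Z^d$ into cubes of side $T=\lceil2K^2\rceil$. Multiplication by $v$ couples only neighboring cubes, so
$$\|\Pi_av\Pi_b\|\le3^d\sup_F\|\Phi_F(v)\|.$$
Here $F$ is spanned by the modes in a cube of side $3T$ that lie on either of two spheres centered at the origin.

The matrix $\Phi_F(v)=(\widehat v(\xi-\xi'))$ is unchanged when the set of modes is translated. The lattice points of a sphere in a given cube are determined by a maximal affinely independent subset of them, because that subset determines the sphere's intersection with its affine hull. Such a subset has at most $d+1$ points. Hence there are only $K^{O(1)}$ distinct blocks, and we include them all.

For the ball bound, note that a circle has $O(K^\eta)$ lattice points in a square of side $2K$. Indeed, if it has three, its center is rational with denominator $O(K^2)$ and its radius is $O(K^3)$. After clearing denominators, the points give representations of an integer of size $K^{O(1)}$ as a sum of two squares, and the divisor bound applies.

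By slicing, a sphere has $O(K^{d-2+\eta})$ lattice points in a cube of side $2K$. Majorize the indicator of $B(x,1/K)$ by $CK^{-d}$ times a translated Fejér kernel of order $\lfloor K\rfloor$. Its matrix on $F$ has entries $O(K^{-d})$, with $O(K^{d-2+\eta})$ nonzero entries in each row. Its norm is therefore $O(K^{-2+\eta})$. $\square$

### C.2 Bounding the variance

Call a family of functions $(\psi_x)$ *$K$-localized* if $|\nabla^l\psi_x(y)|\lesssim K^lw_K(x,y)$ for $l\le2$.

**Lemma 2.** *Let $1\le K\le K_n$, let $(\psi_x)$ be $K$-localized, and put $W=n^{-1}\sum_i(\psi_{x_i}-\mathbb E\psi_{x_i})$. For every $p<\infty$ and $\eta>0$,*

$$\big(\mathbb E(\|W\|_\infty+K^{-1}\|\nabla W\|_\infty)^p\big)^{1/p}\lesssim\frac{K^{d/2+\eta}}{\sqrt n},\qquad\mathbb E\|W\|_{\mathcal Q}\lesssim\frac{K^{m/2+\eta}}{\sqrt n}.$$

*The first bound also holds for tensor-valued families.*

*Proof.* We may take $p$ large. Since $\mathbb Ew_K(x_1,y)^p\lesssim K^{d(p-1)}$ and $K^d\le n$, Rosenthal's inequality bounds the $L^p(\mathbb P)$ norm of $K^{-l}\nabla^lW(y)$ by $C\sqrt{K^d/n}$, for $l\le2$. The first assertion follows from the scaled Sobolev inequality $\|g\|_\infty\lesssim K^{d/p}(\|g\|_p+K^{-1}\|\nabla g\|_p)$.

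For the second, we may assume $K\ge2$. Apply Lemma 1 with $\eta/2$, and let $Y_i$ be $\Phi$ evaluated on the positive part of $\psi_{x_i}$. Summing over a cover by balls of radius $1/K$ gives $0\preceq Y_i\preceq CK^{m+\eta/2}I$. By (6), $\mathbb EY_i\preceq CI$. Hence $\mathbb EY_i^2\preceq CK^{m+\eta/2}I$. The negative part is treated in the same way.

Now (F5) gives $\mathbb E\|\Phi(W)\|\lesssim K^{m/2+\eta}n^{-1/2}$. The remaining term in Lemma 1 is $K^{-2}\mathbb E\|W\|_{C^1}\lesssim K^{d/2-1+\eta}n^{-1/2}$, and $d-2\le m$. $\square$

### C.3 Proof of Theorem 1

Take $\eta$ small, and note that $K_n^{-s}=K_n^{m/2}n^{-1/2}$.

*Linearization.* Let $Z=\max_{l\le j+2}K_n^{-l}\|\widehat\pi-\pi\|_{C^l}$. Lemma 2 and (F2) give, for every $p$,

$$(\mathbb EZ^p)^{1/p}\lesssim K_n^{d/2+\eta}n^{-1/2}\le K_n^{1-s+\eta}.\tag{9}$$

Since $s+m/2>d$, it follows that $\mathbb EZ^2\lesssim n^{-1/2}$. Since $s>j+3$, the event $\mathcal A=\{K_n^{j+2}Z\le1/(2B)\}$ satisfies $\mathbb P(\mathcal A^c)\lesssim1/n$. By (2) we always have $\sup_i|\widehat\lambda_i-\lambda_i|\lesssim1$, so $\mathcal A^c$ is negligible. Expectations involving $u$ below are restricted to $\mathcal A$.

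On $\mathcal A$ the estimator equals $\lambda_i(\widehat\pi)$ and Proposition 1 applies. Write

$$u=\log(\widehat\pi/\pi)=W/\pi+b/\pi+\rho,\qquad W=\widehat\pi-S_{K_n}\pi,\quad b=(S_{K_n}-I)\pi .$$

Taylor's formula gives $\|\rho\|_\infty+K_n^{-2}\|\Delta\rho\|_\infty\lesssim Z^2$.

*All eigenvalues.* The family $K_n^{-2}\Delta[S_{K_n}(\cdot,x)/\pi]$ is $K_n$-localized. Moreover $\|b/\pi\|_{C^2}\lesssim K_n^{2-s}$ and $\|\nabla u\|_\infty\lesssim K_nZ$. Thus (3), (9) and Lemma 2 give

$$\mathbb E\sup_i|\widehat\lambda_i-\lambda_i|\lesssim K_n^{2+m/2+\eta}n^{-1/2}.\tag{10}$$

*Low eigenvalues.* Let $1\le K\le K_n$. By (F1) and (6), the families $\psi_x=S_K[S_{K_n}(\cdot,x)/\pi]$ and $K^{-2}\Delta\psi_x$ are $K$-localized, so Lemma 2 controls the term $W/\pi$.

For the bias, $S_{K_n/2}b=0$ implies
$$S_K(b/\pi)(y)=\int b\,(I-S_{K_n/2})[S_K(y,\cdot)/\pi].$$
The same identity holds with $\Delta S_K$ in place of $S_K$. By (F1), (F2) and $j>m/2$,
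$$\|S_K(b/\pi)\|_\infty+K^{-2}\|\Delta S_K(b/\pi)\|_\infty\lesssim(K/K_n)^jK_n^{-s}\le K^{m/2}n^{-1/2}.$$

The corresponding quantity for $\rho$ is $O(Z^2)$. Altogether,

$$\mathbb E\|\Delta S_Ku\|_{\mathcal Q}\lesssim K^{2+m/2+\eta}n^{-1/2},\qquad\mathbb E\|S_Ku\|_\infty\lesssim K^{d/2+\eta}n^{-1/2}.$$

By (9), the second bound also holds for $K>K_n$. As $j>d/2$, the series in (4) converges geometrically. Using $1+d/2\le2+m/2$, we obtain

$$\mathbb E\sup_{i^{1/d}\le K^{1-\eta}}|\widehat\lambda_i-\lambda_i|\lesssim K^{2+m/2+\eta}n^{-1/2}.\tag{11}$$

*Weights.* Since $\eta$ is arbitrary, (10) and (11) prove the theorem for $\kappa=0$ and every $r$. For general $\kappa$, note that $\mu+\widehat\lambda_i\asymp\mu+\lambda_i\asymp i^{2/d}$. Split the indices into blocks $2^l\le i^{1/d}<2^{l+1}$ with $2^{l+1}\le K_{n,r}$, and one last block on which $i^{1/d}>K_{n,r}/2$. Applying the case $\kappa=0$ to each block gives

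$$\mathbb E\mathcal L_{r,\kappa}\lesssim n^{-1/2}\sum_{1\le2^l\le K_{n,r}}2^{l(\gamma+\eta/2)}\lesssim n^{-1/2}K_{n,r}^{(\gamma+\eta)_+}.\qquad\square$$

## D Moment matching: proof of Proposition 2

Constants in this section depend only on $k$. For a power series $F(z)=\sum_l\langle F_l,z^{\otimes l}\rangle$ on $\mathbb H$, we take the coefficients $F_l$ symmetric and give them the Hilbert–Schmidt norm. Set $|F|_l^2=\sum_{a=1}^l\|F_a\|^2$, omitting the constant term.

**Step 1: one posterior.** For a posterior $\nu$ satisfying $\mathrm{PI}(\omega)$, define

$$\Psi(z)=\log\int e^{\langle z,\theta\rangle/\sqrt\omega}\,d\nu(\theta),\qquad A(z,\theta)=e^{\langle z,\theta\rangle/\sqrt\omega-\Psi(z)},$$
$$h(z,x)=\int\theta(x)A(z,\theta)\,d\nu(\theta)=\sqrt\omega\,[\nabla\Psi(z)](x).$$

We have $A_0=1$ and $\int A_l\,d\nu=0$ for $l\ge1$. For a symmetric tensor $T$ and a direction $v\in\mathbb H$, differentiation in $\theta$ gives
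$$\partial_v\langle T,A_l\rangle=\omega^{-1/2}\langle T(v,\cdot),A_{l-1}\rangle .$$
Induction with $\mathrm{PI}(\omega)$ therefore yields $\int\langle T,A_l\rangle^2d\nu\le\|T\|^2$. By Cauchy–Schwarz, for $l\ge1$ and $v\in L^2$,

$$\|h_l(x)\|\le\tfrac12,\qquad\Big\|\int vh_l\Big\|\le\sqrt{\operatorname{Var}_\nu\langle v,\theta\rangle}\le\sqrt\omega\,\|v\|_2 .\tag{12}$$

Also $|h_0|\le1/2$ and $\int\|h_l\|^2=\omega(l+1)^2\|\Psi_{l+1}\|^2$. Summing the square of (12) over an orthonormal basis of $\mathbb H$ gives

$$\|\Psi_{k+1}\|^2\le N.\tag{13}$$

Call a tensor-valued function $g$ *small* if $\|\int vg\|\lesssim\sqrt\omega\|v\|_2$ for all scalar $v$. Applying this coordinatewise gives $\|\int v\otimes g\|\lesssim\sqrt\omega\|v\|_2$ for tensor-valued $v$. In particular, the tensor product of a bounded function and a small function is small.

**Step 2: one observation.** Suppose both posteriors after $t$ samples satisfy $\mathrm{PI}(\omega)$. Put $\Gamma=\Psi-\Psi'$ and $\delta=h-h'$. Then

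$$\int\delta_l=0,\qquad\int\|\delta_l\|^2=\omega(l+1)^2\|\Gamma_{l+1}\|^2.\tag{14}$$

By Bayes' rule, observing $x$ adds $\log(1+h(z,x))$ to $\Psi$, up to a constant. Up to a constant, the increment of $\Gamma$ is thus

$$R=\delta G,\qquad G=\int_0^1(1+h-\tau\delta)^{-1}d\tau .$$

The denominator has constant term at least $1/2$. For $1\le l\le k$, the coefficient $G_l$ is a sum of symmetrized products of the $h_a$ and $h_a'$, $a\ge1$, with bounded scalar factors. By (12) it is bounded and small. Moreover $G_0$ is bounded, and $|(1+h_0)G_0-1|\lesssim|\delta_0|$.

Under $\mathbb P$, the next observation has conditional density $1+h_0$. Write $\mathbb E_t$ for conditional expectation, and let $1\le l\le k$. By (14), $\mathbb E_t\|R_l\|^2\lesssim\omega|\Gamma|_{l+1}^2$. Using $\int\delta_l=0$, we also have

$$\mathbb E_tR_l=\int\delta_l\,[(1+h_0)G_0-1]+\sum_{a=0}^{l-1}\operatorname{Sym}\int(1+h_0)\,\delta_a\otimes G_{l-a}.$$

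In the first term $\delta_l$ is small, so that term has norm $\lesssim\sqrt\omega\|\delta_0\|_2=\omega\|\Gamma_1\|$. In the other terms $G_{l-a}$ is small, so they have norm $\lesssim\omega\|\Gamma_{a+1}\|$. Expanding the square gives

$$\mathbb E_t|\Gamma+R|_l^2\le|\Gamma|_l^2+C\omega|\Gamma|_{l+1}^2.\tag{15}$$

**Step 3: all observations.** Let $\mathcal G_t$ be the event that both posteriors satisfy $\mathrm{PI}(\omega)$ at all times up to $t$. Put $e_l(t)=\mathbb E[\mathbf 1_{\mathcal G_t}|\Gamma^{(t)}|_l^2]$. Equal moments give $e_l(0)=0$ for $l\le k$. By (15) and (13),

$$e_l(t+1)\le e_l(t)+C\omega\,e_{l+1}(t)\quad(l\le k),\qquad e_{k+1}(t)\le e_k(t)+4N .$$

Since $n\omega\le1$, Grönwall's inequality gives $e_k(t)\lesssim Nn\omega$ for $t<n$. Descending in $l$ gives $e_1(t)\lesssim N(n\omega)^k$.

Let $\widetilde{\mathbb P}$ draw observation $t+1$ from $1+h_0'$ on $\mathcal G_t$, and from $1+h_0$ otherwise. Since $\mathrm{KL}(1+h_0\,\|\,1+h_0')\le2\|\delta_0\|_2^2$, the chain rule gives

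$$\mathrm{KL}(\mathbb P\,\|\,\widetilde{\mathbb P})\le2\omega\sum_{t<n}e_1(t)\lesssim N(n\omega)^{k+1}.$$

The laws $\widetilde{\mathbb P}$ and $\mathbb P'$ agree on $\mathcal G$, so $\mathrm{TV}(\mathbb P,\mathbb P')\le\mathbb P(\mathcal G^c)+\mathrm{TV}(\mathbb P,\widetilde{\mathbb P})$. Pinsker's inequality concludes. $\square$

## E Lower bounds

Let $\mathcal X=\mathbb T^d$ or $\mathbb S^d$. Write $K=K_{n,r}$, so that $K^d\le r$ and $K^{2s+m}\le n$.

### E.1 Splitting an eigenvalue

Let $\lambda>0$ be an eigenvalue of $-\Delta$, with real eigenspace $E$, projector $\Pi$, dimension $D$ and index set $\mathcal I$. Products of two elements of $E$ have frequencies at most $2\sqrt\lambda$. Let $\mathbb H$ be the space of mean-zero functions with such frequencies.

For $f\in E$, define an operator on $E$ by
$$T(f)=\Pi v_f\Pi,\qquad v_f=-\frac{\Delta(f^2)}{2\lambda}.$$
By (F1), $\|T(f)\|\lesssim\|f\|_\infty^2$. Integration by parts gives

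$$\langle f,T(f)f\rangle=\frac2\lambda\int f^2|\nabla f|^2=\frac23\int f^4\ge\frac23\|f\|_2^4.\tag{16}$$

**Lemma 3.** *Let $\theta=\epsilon\sum_p\alpha_p(f_p^2-\|f_p\|_2^2)$ with $f_p\in E$, and suppose that $\lambda\|\theta\|_\infty$ is below a sufficiently small constant. Then the set $\{\lambda-\lambda_i(1+\theta):i\in\mathcal I\}$ and the spectrum of $\epsilon\lambda\sum_p\alpha_pT(f_p)$ are within Hausdorff distance $C\lambda^2\|\theta\|_\infty^2$.*

*Proof.* By (2) and (F1), $q=q_{1+\theta}$ equals $\frac12\Delta\theta+O(\lambda\|\theta\|_\infty^2)$. In particular $\|q\|_\infty\le1/4$. Distinct eigenvalues of $-\Delta$ differ by at least one, so the eigenvalues of $-\Delta+q$ within $1/2$ of $\lambda$ are exactly those indexed by $\mathcal I$.

If $\phi$ is a unit eigenfunction with such an eigenvalue $\lambda+\tau$, then $\|(I-\Pi)\phi\|_2\le2\|q\|_\infty$. Hence $\|(\Pi q\Pi-\tau)\Pi\phi\|_2\le2\|q\|_\infty^2$. Conversely, let $g\in E$ be a unit eigenvector of $\Pi q\Pi$ with eigenvalue $\tau$. Then $g+(\Delta+\lambda)^{-1}(I-\Pi)qg$ has residual $O(\|q\|_\infty^2)$ for $-\Delta+q$ at $\lambda+\tau$. Self-adjointness gives both inclusions. $\square$

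We also use the following observation. If $\lambda_i(\pi)\lesssim\lambda$, $i\le r$, and $|\widehat\lambda_i-\lambda_i(\pi)|\ge\tau$ with $\tau\le1$, then

$$\mathcal L_{r,\kappa}\gtrsim\tau\lambda^{-\kappa}.\tag{17}$$

This holds because $t\mapsto t/(\mu+\lambda_i+t)^{\kappa/2}$ is increasing for $\kappa\le2$.

**Two-point cases.** Suppose $\lambda\lesssim K^2$, and let $f\in E$ satisfy $\|f\|_2=1$ and $\|f\|_\infty\lesssim1$. Take $\epsilon=c_1n^{-1/2}$ with $c_1$ small. The densities $1$ and $1+\epsilon(f^2-1)$ lie in $\mathcal P$, because $\epsilon K^s\le c_1$. Their sample laws are within total variation $1/3$. By (16) and Lemma 3, their lowest eigenvalues indexed by $\mathcal I$ differ by at least $\epsilon\lambda/2$.

If $\min\mathcal I\le r$, Le Cam's two-point argument and (17) give the lower bound $cn^{-1/2}\lambda^{1-\kappa}$ with probability $1/3$. The first nonzero eigenvalue then proves Theorem 2 when $\gamma\le\eta$ or $K$ is bounded. On $\mathbb T^2$, where $m=0$, take $f=\sqrt2\cos(\xi\cdot x)$ with $|\xi|$ a small multiple of $K$. This proves the theorem there.

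From now on $m\ge1$ and $K$ is large. Terms $o(1)$ tend to zero as $K\to\infty$, uniformly in $n$.

### E.2 Random eigenfunctions

Choose $\lambda\in[c_0^2K^2/4,c_0^2K^2]$ with $D\gtrsim K^m$, where $c_0$ is small enough that $\max\mathcal I\le r$. On the sphere every eigenvalue in this range works. On the torus one does by pigeonhole, since order $K^d$ lattice points lie on $O(K^2)$ spheres.

For an orthonormal basis $(\varphi_a)$ of $E$, homogeneity gives $\sum_a\varphi_a(x)^2=D$. The Gaussian element $f$ of $E$ with covariance $I/D$ therefore has standard normal values. By (F1), its uniform norm is at most twice its maximum on a net of $O(K^d)$ points. Hence the convex set

$$\Omega=\{f\in E:\|f\|_\infty\le\log K\}$$

has Gaussian probability at least $1/2$. Let $\mathsf G$ be the Gaussian law conditioned on $\Omega$.

**Lemma 4.** *For $f\sim\mathsf G$, we have $\mathbb ET(f)=0$ and $\|\mathbb ET(f)^2\|\lesssim K^{-1/3}$. Moreover $\|T(f)\|\ge1/3$ with probability $1-o(1)$.*

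*Proof.* The law $\mathsf G$ is invariant under isometries, so $\mathbb Ef^2$ is constant and $\mathbb ET(f)=0$. Conditioning at most doubles expectations of nonnegative variables, so we may prove the other claims for Gaussian $f$. The last one follows from (16), since $\|f\|_2^2\to1$ in probability.

Let $\Sigma$ be the covariance operator of the centered field $v_f$. For a unit vector $g\in E$,
$$\mathbb E\|T(f)g\|_2^2=\sum_a\mathbb E\langle v_f,g\varphi_a\rangle^2\le D\|\Sigma\|.$$
The covariance kernel of $f^2$ is $2\Pi(x,y)^2/D^2$. We now bound $D\|\Sigma\|$ in each geometry.

*Torus.* The Fourier multiplier of $\Sigma$ vanishes at $0$. At $\xi\ne0$ it is at most
$$8D^{-2}\,\#\{\zeta\in\mathbb Z^d:|\zeta|^2=|\xi-\zeta|^2=\lambda\}.$$
The points counted satisfy $2\zeta\cdot\xi=|\xi|^2$. Assume $\xi_1\ne0$, fix $\zeta_4,\dots,\zeta_d$, and eliminate $\zeta_1$. Then $(\zeta_2,\zeta_3)$ lies on an ellipse of length $O(K)$, possibly reduced to a point. By (F6), the count is $O(K^{d-3+2/3})$. Since $D\gtrsim K^{d-2}$, we get $D\|\Sigma\|\lesssim K^{-1/3}$.

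*Sphere.* Let $E$ consist of harmonics of degree $\ell\asymp K$. Let $Z_l(t)$ be the zonal harmonic of degree $l$ at distance $t$ from its pole, normalized by $Z_l(0)=1$. The classical Gegenbauer bound is $|Z_l(t)|\lesssim(1+l\sin t)^{-(d-1)/2}$. By the Funk–Hecke formula, the eigenvalue of $\Sigma$ in degree $1\le l\le2\ell$ is at most a constant times
$$(l/K)^4\int Z_\ell(t)^2\,|Z_l(t)|\sin^{d-1}t\,dt\lesssim(l/K)^4K^{1-d}l^{-1/2}.$$
It vanishes in other degrees. Since $D\asymp K^{d-1}$, we get $D\|\Sigma\|\lesssim K^{-1/2}$. $\square$

### E.3 Two priors with different spectra

Set
$$k=\lceil d/\eta\rceil,\qquad A=\log^4K,\qquad\epsilon=K^{m/2-\eta}n^{-1/2}.$$
Then

$$\epsilon\le K^{-s-\eta},\qquad n\epsilon^2\lesssim K^{-2\eta}D.\tag{18}$$

Below, $\mathrm{pl}$ denotes a factor bounded by a fixed power of $\log K$.

*Weights.* Fix distinct $y_1,\dots,y_k\in(0,1)$. The map sending a point of $\mathbb R^k$ to its first $k$ power sums has an invertible Vandermonde Jacobian at $y$. So, for $M=\lceil C_kA^k\rceil$, there is $y'\in(0,1)^k$ with
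$$\sum_p(y_p')^l=\sum_py_p^l+A^l/M,\qquad1\le l\le k.$$
Let $\alpha$ consist of $A$ followed by $M$ copies of $y$. Let $\alpha'$ consist of $0$ followed by $M$ copies of $y'$. These vectors have length $J=1+kM\le\mathrm{pl}$, and their first $k$ power sums agree.

*Priors.* For independent $f_1,\dots,f_J\sim\mathsf G$, let $\nu$ be the law of

$$\theta=\epsilon\sum_{p=1}^J\alpha_p\big(f_p^2-\|f_p\|_2^2\big)\in\mathbb H.\tag{19}$$

Define $\nu'$ in the same way from $\alpha'$. Surely $\|\theta\|_\infty\le\epsilon\,\mathrm{pl}$. By (F1) and (18), $\|\theta\|_{C^s}=o(1)$, so $1+\theta\in\mathcal P$.

The $l$-th cumulant tensor of $\theta$ is $\epsilon^l\sum_p\alpha_p^l$ times that of $f_1^2-\|f_1\|_2^2$. Hence $\nu$ and $\nu'$ have equal moments up to order $k$.

*Separation.* All weights after the first lie in $(0,1)$. By Lemma 4 and (F5), for either weight vector,

$$\mathbb E\Big\|\sum_{p\ge2}\alpha_pT(f_p)\Big\|\lesssim\sqrt{JK^{-1/3}\log K}+\log^3K=o(A).$$

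Meanwhile $\|AT(f_1)\|\ge A/3$ with probability $1-o(1)$. The error in Lemma 3 is at most $\epsilon^2\lambda^2\,\mathrm{pl}=o(\epsilon\lambda)$. Define the width
$$\mathsf w(\theta)=\max_{i\in\mathcal I}|\lambda_i(1+\theta)-\lambda|.$$
With probability $1-o(1)$, we thus have

$$\mathsf w(\theta)\ge\tfrac14\epsilon\lambda A\ \text{ under }\nu,\qquad\mathsf w(\theta)\le\tfrac1{20}\epsilon\lambda A\ \text{ under }\nu'.\tag{20}$$

### E.4 The priors cannot be distinguished

**Lemma 5.** *The mixture laws associated with $\nu$ and $\nu'$ satisfy $\mathrm{TV}(\mathbb P,\mathbb P')=o(1)$.*

*Proof.* Write $\varphi(x)=(\varphi_a(x))_a\in\mathbb R^D$, and put $Y_t=\sum_{i\le t}(\varphi(x_i)\varphi(x_i)^\top-I)$. Given $\theta$, the mean of $Y_t$ has norm at most $n\|\theta\|_\infty$, which is at most $\sqrt{nD}$ by (18). By (F5), the centered part of $Y_n$ has expected norm $O(\sqrt{nD\log K})$. Doob's maximal inequality then shows that the event

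$$\max_{t\le n}\|Y_t\|\le\sqrt{nD}\,\log K\tag{21}$$

has $\mathbb P$-probability $1-o(1)$. The right side of (21) is at most $n$.

Fix data satisfying (21), a time $t$, and either weight vector. The posterior of $(f_p)$ is supported on the convex set $\Omega^J$. Its log-density is, up to a constant,

$$-\frac D2\sum_p\|f_p\|_2^2+\sum_{i\le t}\log(1+\theta(x_i)).$$

In a direction $(g_p)$ with $\sum_p\|g_p\|_2^2=1$, the second derivative of (19) is
$$\ddot\theta=2\epsilon\sum_p\alpha_p(g_p^2-\|g_p\|_2^2).$$
The logarithm is concave, so the second derivative of the log-likelihood is at most

$$\begin{aligned}\sum_{i\le t}\frac{\ddot\theta(x_i)}{1+\theta(x_i)}&\le\sum_{i\le t}\ddot\theta(x_i)+2\|\theta\|_\infty\sum_{i\le t}|\ddot\theta(x_i)|\\&\le2\epsilon A\|Y_t\|+4\epsilon A\|\theta\|_\infty(2n+\|Y_t\|)\\&\le(\epsilon\sqrt{nD}+n\epsilon^2)\,\mathrm{pl}.\end{aligned}$$

By (18), this is $o(D)$. The posterior is therefore $D/2$-strongly log-concave, and it has Poincaré constant at most $2/D$ by the Brascamp–Lieb inequality [4].

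The map (19) from $\Omega^J$ to $\mathbb H$ has Lipschitz constant at most $2\epsilon\|\alpha\|_2\log K$. Hence both posteriors of $\theta$ satisfy a Poincaré inequality with constant at most $\epsilon^2\,\mathrm{pl}/D$. By (18), they satisfy $\mathrm{PI}(\omega)$ with $\omega=K^{-\eta}/n$.

Since $\dim\mathbb H\lesssim K^d$, Proposition 2 gives
$$\mathrm{TV}(\mathbb P,\mathbb P')\le o(1)+C\sqrt{K^{d-\eta(k+1)}}=o(1).\qquad\square$$

### E.5 Proof of Theorem 2

Given an estimator, put $\widehat{\mathsf w}=\max_{i\in\mathcal I}|\widehat\lambda_i-\lambda|$, and decide in favor of $\nu$ when $\widehat{\mathsf w}\ge\frac3{20}\epsilon\lambda A$. By Lemma 5, the two error probabilities of this test sum to at least $1-o(1)$. When (20) holds, an error implies

$$\max_{i\in\mathcal I}|\widehat\lambda_i-\lambda_i(1+\theta)|\ge|\widehat{\mathsf w}-\mathsf w(\theta)|\ge\tfrac1{10}\epsilon\lambda A .$$

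This event therefore has probability at least $1/3$ under one of the priors, and hence for some density in $\mathcal P$. On this event, (17) gives

$$\mathcal L_{r,\kappa}\gtrsim\epsilon\lambda^{1-\kappa}\asymp n^{-1/2}K^{\gamma-\eta}.$$

Together with the two-point cases of Appendix E.1, this proves the theorem. $\square$

## References

[1] K. Balasubramanian, S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728, 2026.

[2] P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

[3] J. Bourgain, Z. Rudnick. Restriction of toral eigenfunctions to hypersurfaces and nodal sets. *Geom. Funct. Anal.* 22, 2012.

[4] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

[5] Y. Chaubet, V. Divol. Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694, 2025.

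[6] V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150, 2026.

[7] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.

[8] N. García Trillos, C. Li, R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171, 2025.

[9] D. Geller, A. Mayeli. Besov spaces and frames on compact manifolds. *Indiana Univ. Math. J.* 58, 2009.

[10] L. Goldstein, K. Messer. Optimal plug-in estimators for nonparametric functional estimation. *Ann. Statist.* 20, 1992.

[11] V. Jarník. Über die Gitterpunkte auf konvexen Kurven. *Math. Z.* 24, 1926.

[12] T. Kato. *Perturbation Theory for Linear Operators.* Springer, 1966.

[13] V. R. Kostic, K. Lounici, H. Halconruy, T. Devergne, M. Pontil. Learning the infinitesimal generator of stochastic diffusion processes. arXiv:2405.12940, 2024.

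[14] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[15] J. Li, A. Liu. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

[16] A. Perry, A. S. Wein, A. S. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.* 46, 2018.

[17] C. D. Sogge. Localized $L^p$-estimates of eigenfunctions: a note on an article of Hezari and Rivière. *Adv. Math.* 289, 2016; arXiv:1503.07238.

[18] M. E. Taylor. *Pseudodifferential Operators.* Princeton University Press, 1981.

[19] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

[20] A. Weinstein. Asymptotics of eigenvalue clusters for the Laplacian plus a potential. *Duke Math. J.* 44, 1977.

[21] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 2016.
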